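\documentclass[conference]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, braket, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Problem}
\newtheorem*{key*}{Key Observation}

\newcommand{\roto}{\texttt{Rotosolve}}
\newcommand{\z}{\boldsymbol{\theta}}
\newcommand{\zt}{\boldsymbol{\theta}^{(t)}}
\newcommand{\ej}{\mathbf{e}_j}
\newcommand{\E}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\tw}{\widetilde{\omega}}

\begin{document}

\title{The Wrong Way Up: Shot Noise Can Drive Rotosolve from the Global Minimum to the Top of the Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With finitely many shots, does \roto{} at least stay near a minimum that it has already found? We show that it can instead maximize the objective. We construct circuits with $d$ parameters whose objective has a single local minimum. Started there, \roto{} climbs a $1-o(1)$ fraction of the range of the objective. From every initial point, it spends all but an exponentially small fraction of its iterations near the global maximum. For noise of size $\sigma$ the climb takes $\sigma^{-1-\eta}$ iterations, for any fixed $\eta>0$, and the exponent $1$ is optimal. On the same objective and with the same noise, Randomized Coordinate Descent (RCD) stays near the minimum for exponentially long. The effect occurs for all shot counts from $d^{O(1)}$ to $d^{\Omega(d)}$, and one fixed circuit suffices for the long-run statement. Conversely, $d^{O(d)}$ shots prevent any appreciable ascent, on every circuit, for exponentially many iterations. The number of shots that makes \roto{} a descent method in the worst case is therefore $d^{\Theta(d)}$.
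\end{abstract}

\section{Introduction}\label{sec:intro}
The \roto{} algorithm \cite{smo,rotosolve} trains a parametrized quantum circuit by fitting a sinusoid along one coordinate and jumping to its minimizer. With exact expectation values, the objective never increases. With finitely many shots, an update can increase it slightly, and experiments show poor behaviour when shots are scarce \cite{icd}. The error of one update is now well understood \cite{bias,cert}, and one can spend extra shots to certify each move \cite{cert}.

Pramanik and Chandra \cite{source} study the randomized, finite-shot algorithm over many iterations. They state a descent inequality with an additive noise term, and derive from it rates that match those of RCD \cite{rcd}. They close by asking about objectives that are adversarial for \roto{}. A natural way to make this concrete is to ask whether the noise term can \emph{accumulate}. A stationarity guarantee does not exclude this, because the gradient may remain small along a path on which the objective rises a long way.

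We show that the errors can accumulate at almost the largest conceivable rate, until they have crossed almost the entire range of the objective. We also determine how many shots are needed to rule this out.

The closest results we know concern stochastic gradient descent. Its long-run distribution may favour a non-global minimum \cite{azizian,shirokoff}. It can even converge to a local maximum, given a large step-size and noise that vanishes at that maximum \cite{ziyin}. Noise can also make it circulate along a manifold of minimizers, at constant loss \cite{damian,lwa}. In our setting there is no second local minimum and no step-size, and the noise may be i.i.d.\ Gaussian and superexponentially small.

Section \ref{sec:contri} lists the results. Sections \ref{sec:set} and \ref{sec:roto} fix the setting and the algorithm. Section \ref{sec:obj} constructs the objective, Section \ref{sec:ascent} analyzes the two algorithms, and Section \ref{sec:con} concludes.

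\section{Main Contributions}\label{sec:contri}
\begin{enumerate}
\item We give an objective with one local minimum on which \roto{} climbs from that minimum to nearly the global maximum in $\sigma^{-1-\eta}$ iterations. From any initial point, it spends almost all of its time there [Theorem \ref{thm:main}].
\item A single objective, chosen independently of the noise, has this long-run behaviour at all noise levels between $d^{-\Omega(d)}$ and $d^{-O(1)}$ [Theorem \ref{thm:all}].
\item On the first objective, RCD started at the minimum stays near it for exponentially long, for every step-size up to $1/L_{\max}$ [Theorem \ref{thm:rcd}].
\item For noise below $d^{-O(d)}$, no objective allows an appreciable ascent within exponentially many iterations [Theorem \ref{thm:converse}]. This locates the threshold at $d^{\Theta(d)}$ shots [Corollary \ref{cor:threshold}].
\end{enumerate}

\section{Problem-Setting and Assumptions}\label{sec:set}
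As in \cite{source}, the objective is $f(\z)=\braket{\psi(\z)|\mathbf H|\psi(\z)}$ with $\z\in\br^d$, and each $\theta_j$ drives exactly one single-qubit Pauli rotation. Thus $f$ is a trigonometric polynomial of degree at most one in each variable. By the parameter-shift rule, all its partial derivatives of all orders are bounded by $\sup|f|$.

\begin{assumption}[Stochastic Oracle]\label{as:oracle}
A call at $\z$ returns $f(\z)+\xi_{\z}$. The error is drawn afresh from a law that may depend on $\z$, and satisfies:
\begin{enumerate}
\item[(i)] $\E e^{s\xi_{\z}}\le e^{s^2\sigma^2/2}$ for all $s\in\br$;
\item[(ii)] $\operatorname{Var}\xi_{\z}\ge\sigma^2/100$.
\end{enumerate}
\end{assumption}
By (i), the oracle is unbiased and has variance at most $\sigma^2$. Gaussian noise qualifies, and so does the true shot noise of our circuits (Lemma \ref{lem:circuit}). Our results hold for \emph{every} such oracle.

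\begin{problem*}
How far can $f(\zt)$ rise above $f(\z^{(0)})$, and how small must $\sigma$ be to prevent a rise of constant size?
\end{problem*}

\begin{remark}[Truncation]\label{rem:trunc}
For large $\Lambda$, the \emph{truncated oracle} conditions each error on $|\xi_{\z}|\le\Lambda\sigma$. By (i), the excluded event has probability at most $2e^{-\Lambda^2/2}$. Runs with the two oracles can therefore be coupled to agree for $e^\Lambda$ iterations, except with probability $e^{-2\Lambda}$. If $\ln(1/\sigma)\le\Lambda$, then by Cauchy--Schwarz a truncated error has mean of size at most $\sigma^2$, variance at least $\sigma^2/200$, and fourth moment $O(\sigma^4)$.
\end{remark}

\section{Overview of \roto{}}\label{sec:roto}
Fix a coordinate $j$, and put $g=\partial_jf(\z)$ and $h=\partial_j^2f(\z)$. Then
\begin{equation}\label{eq:sin}
f(\z+\Delta\ej)-f(\z)=g\sin\Delta+h(1-\cos\Delta).
\end{equation}
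This sinusoid has amplitude $A=\sqrt{g^2+h^2}$. We use the version of \roto{} considered in \cite{source}. An iteration draws $j$ uniformly, obtains estimates $\hat f_0$ at $\z$ and $\hat f_\pm$ at $\z\pm\frac\pi2\ej$, and forms
\[
\hat g=\tfrac12(\hat f_+-\hat f_-),\qquad
\hat h=\tfrac12(\hat f_++\hat f_-)-\hat f_0 .
\]
It then moves to $\z'=\z+\Delta\ej$, where $\Delta\in(-\pi,\pi]$ minimizes \eqref{eq:sin} with $\hat g,\hat h$ in place of $g,h$. If $\hat h>0$, then $\Delta=-\arctan(\hat g/\hat h)$. RCD takes $\Delta=-\alpha\hat g$ instead.

We write $\xi=\hat g-g$ and $\zeta=\hat h-h$. Under truncation, $|\xi|\le\Lambda\sigma$ and $|\zeta|\le2\Lambda\sigma$. We need two standard tools. A sharper form of the first appears in \cite{cert}, and the second is an exponential drift bound in the manner of \cite{hajek}.

\begin{lemma}[One Update]\label{lem:step}
With the truncated oracle and $A>0$,
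\[
f(\z')-f(\z)\le-(A-h)+\min\{10\Lambda^2\sigma^2/A,\;5\Lambda\sigma\}.
\]
The \emph{gain} $A-h$ is at least $g^2/(2A)$. The new angle is within $7.5\Lambda\sigma/A$ of the exact minimizer, modulo $2\pi$.
\end{lemma}
\begin{proof}
Let $\mathbf a=(h,-g)$, $\hat{\mathbf a}=(\hat h,-\hat g)$ and $\mathbf n=(\cos\Delta,\sin\Delta)$, so that $\hat{\mathbf a}=\|\hat{\mathbf a}\|\mathbf n$. By \eqref{eq:sin}, the change in $f$ equals $-(A-h)+\|A\mathbf n-\mathbf a\|^2/(2A)$. Now $\|A\mathbf n-\mathbf a\|$ is at most $2A$, and at most $2\|\hat{\mathbf a}-\mathbf a\|\le2\sqrt5\Lambda\sigma$. Finally, $g^2=(A-h)(A+h)$, and an arc is at most $\pi/2$ times its chord.
\end{proof}

\begin{lemma}[Barrier]\label{lem:barrier}
Let $(Y_t)$ be an adapted process with $Y_0\le0$, let $S$ be a stopping time, and let $a,B>0$. Suppose that one of the following holds for all $t<S$.
\begin{enumerate}
\item[(i)] $Y_{t+1}-Y_t\le a$. Whenever $0\le Y_t<B$, this increment is at most $-4da$ with conditional probability at least $1/d$. Here we put $\lambda=1/(4da)$.
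\item[(ii)] $|Y_{t+1}-Y_t|\le a$. Whenever $0\le Y_t<B$, the conditional mean of this increment is at most $-\lambda a^2$, where $0<\lambda\le1/a$.
\end{enumerate}
Then $\Pr[\max_{t\le T\wedge S}Y_t\ge B]\le(1+3T)e^{-\lambda B}$.
\end{lemma}
\begin{proof}
If $0\le Y_t<B$, the conditional mean of $e^{\lambda(Y_{t+1}-Y_t)}$ is at most $1$. In case (i) this follows from $(1-1/d)e^{1/(4d)}+e^{-1}/d\le1$. In case (ii) it follows from $e^s\le1+s+s^2$ for $|s|\le1$. If $Y_t<0$, then $e^{\lambda Y_{t+1}}\le3$. Stop the process at $S$ or on reaching $B$. Then $\E e^{\lambda Y_T}\le1+3T$, and Markov's inequality applies.
\end{proof}

\section{Construction of the Objective Function}\label{sec:obj}
\begin{key*}
An update along a coordinate of amplitude $A\gg\sigma$ leaves an excess of order $\sigma^2/A$ in the objective. Coordinates with different amplitudes thus behave like heat baths at different temperatures, even when every evaluation has the same noise. Two temperatures can run a motor, and a motor with enough gearing can lift a large load.
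\end{key*}

This picture only motivates the construction; the proofs do not use it. Motors driven by two temperatures go back to Feynman's ratchet \cite{feynman}, and ours resembles the elastic machine of \cite{hosaka}. The gear uses the fact that $\{0,\pm1\}$ matrices can have condition number $d^{\Omega(d)}$ \cite{hastad,alonvu}. The load is the global infidelity cost studied in \cite{cerezo}.

\subsection{Scales}
Let $m$ be a sufficiently large power of two, and let $1\le q\le m$ be an integer. Put $\tau=m^{-q}$ and $\beta=m^{-5/4}$. Let $C_0$ be a large absolute constant. We call $(q,\Lambda,\delta,\kappa,\sigma)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\begin{gathered}
\Lambda\ge m^{C_0},\qquad\delta=\Lambda^{-C_0},\qquad0<\kappa\le\delta^2,\\
\sigma\le\delta\kappa^2,\qquad\tau\le\epsilon:=\delta^2\sigma^2/\kappa^3 .
\end{gathered}
\end{equation}
We assume admissibility through Lemma \ref{lem:long}. With $\rho=\sigma/\kappa$, it gives
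\begin{equation}\label{eq:scales}
\rho\le\delta\kappa,\qquad\rho^2\le\epsilon=\delta^2\rho^2/\kappa\le\delta^3\rho .
\end{equation}
Also $\sigma=\rho\kappa\ge\tau^2\ge m^{-2m}$, so all of Remark \ref{rem:trunc} applies.

We write $\tO(Y)$ for a quantity bounded in size by $\Lambda^{O(1)}Y$. The exponents hidden here and in $m^{\pm O(1)}$ never depend on $C_0$, which is chosen last. Hence a term $\tO(\delta)$ is smaller than any of the fixed powers of $1/\Lambda$ that occur below.

\subsection{Load, Gear and Motor}
The circuit parameters are
\[
\phi,y\in\br^m,\quad x_1,\dots,x_q\in\br,\quad s\in\br^{m+q},\quad p,u\in\br .
\]
Thus $d=3m+2q+2\in[3m,6m]$. We abbreviate $x_0=\sum_l\phi_l$, $x=x_q$ and $z=p-x$. The vector $\omega$ collects all parameters other than $x,p,u$. We call $x$ and the entries of $\omega$ the \emph{gear coordinates}.

Let $v_0,\dots,v_{q-1}\in\{\pm1\}^m$ be distinct rows of a Hadamard matrix. Define the linear forms
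\begin{align*}
L_a&=y_a-\textstyle\sum_{i=0}^{q-1}v_{i,a}x_i &&(1\le a\le m),\\
L_{m+1+i}&=x_{i+1}-\langle v_i,y\rangle &&(0\le i<q).
\end{align*}
Let $r\in\br^{2(m+q)}$ list the pairs $(s_a,\,L_a-s_a)$ for $1\le a\le m+q$. Put
\[
P=\prod_{l=1}^m\cos^2(\phi_l/2),\qquad b=\tfrac12\big(P-\tfrac1m\big).
\]
The objective is $f=f_0+G$, where
\begin{align}
f_0&=1-P+\beta\textstyle\sum_k(1-\cos r_k),\label{eq:f0}\\
G&=\delta^2(1-b\sin u)(1-\cos z)+\kappa^2(1-\cos u)\notag\\
&\qquad-\tfrac12\delta\kappa\sin z\sin u .\label{eq:G}
\end{align}
Each $r_k$ has coefficients in $\{0,\pm1\}$, so $f$ has degree at most one in each parameter. The load is $1-P$, the sum in \eqref{eq:f0} is the gear, and $G$ is the motor. The sign of $b$ will set the direction in which the motor turns $x$.

Orthogonality of the $v_i$ gives
\begin{equation}\label{eq:rec}
x_{i+1}=mx_i+L_{m+1+i}+\textstyle\sum_{a\le m}v_{i,a}L_a .
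\end{equation}
Iterating this identity, we obtain
\begin{equation}\label{eq:gear}
\tau x=\textstyle\sum_l\phi_l+\langle\ell,r\rangle,
\end{equation}
where $|\ell_k|\le1/(m-1)$, and hence $\|\ell\|^2\le5/m$.

Solving \eqref{eq:rec} forwards shows that $\z\mapsto(\phi,r,z,u)$ has an integer inverse, of norm at most $m^{O(1)}/\tau$. We may therefore reduce $\phi,r,z,u$ modulo $2\pi$ by shifting $\z$ within $2\pi\mathbb Z^d$. Solving \eqref{eq:rec} backwards shows that displacements satisfy
\begin{equation}\label{eq:cond}
\dot x=0\quad\Longrightarrow\quad\|\dot\omega\|\le m^{O(1)}\|(\dot\phi,\dot r)\| .
\end{equation}

Put $Z=\delta z$ and $U=\kappa u$. As a sinusoid in $p$, the objective has amplitude at least $\delta^2/2$. As a sinusoid in $u$, it has amplitude at least $\kappa^2$. Reading off the respective minimizers from \eqref{eq:G}, modulo $2\pi$, and using $|b|\le\frac12$, we get
\begin{equation}\label{eq:best}
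|Z^*|\le\kappa|\sin u|,\qquad|U^*|\le\frac{|Z|}2+\frac{Z^2}{4\kappa}.
\end{equation}

\begin{lemma}[Landscape]\label{lem:land}
We have $0\le1-P\le f\le1+9m^{-1/4}$ and $f(0)=0$. Modulo $2\pi$, the origin is the only local minimizer of $f$.
\end{lemma}
\begin{proof}
The inequality $1-\cos t\ge\frac12\sin^2t$ gives $G\ge0$, and clearly $G\le4\delta^2$. The bounds on $f$ follow.

Consider a local minimizer in the coordinates $(\phi,r,z,u)$, reduced modulo $2\pi$. Then $r=0$. The objective is affine and strictly decreasing in $P$, whose only local maximizer is $\phi=0$. A local minimizer of a nonconstant sinusoid is global, so \eqref{eq:best} gives $|Z|\le\min\{|U|,\kappa\}$ and $|U|\le\frac34|Z|$. Hence $z=u=0$.
\end{proof}

\begin{lemma}[Circuit]\label{lem:circuit}
Some circuit of size $m^{O(1)}$, with one layer of parametrized $R_Z$ gates, has an outcome in $\{\pm1\}$ with mean $0.99(2f-1)$. Averaging $n$ shots gives an oracle for $f$ that satisfies Assumption \ref{as:oracle} with $\sigma=1/(1.98\sqrt n)$.
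\end{lemma}
\begin{proof}
Let $R_Z(\theta_j)$ act on qubit $j$. On the $\phi$-qubits, the input $\ket+^{\otimes m}$ and the observable $I-2(\ket+\!\bra+)^{\otimes m}$ give the mean $1-2P$. For nonzero $k\in\{0,\pm1\}^d$, let $k^\pm$ be the indicator strings of its entries $\pm1$. The input $(\ket{k^-}+e^{i\varphi}\ket{k^+})/\sqrt2$ and the product of Pauli $X$ operators on the support of $k$ give the mean $\cos(\langle k,\z\rangle+\varphi)$. Tests on disjoint qubits can be multiplied.

Now $2f-1$ equals $1-2P$ plus a nonnegative combination of $O(m)$ such means, their negatives, and constants $\pm1$, of total weight $O(m^{-1/4})$. An index register selects each test with $0.99$ times its weight, and otherwise selects a fair coin. The outcome has mean of size at most $0.99+o(1)$, so its variance is at least $1/100$. Hoeffding's lemma gives Assumption \ref{as:oracle}(i).
\end{proof}
The iterates of \roto{} do not change under an increasing affine rescaling of the estimates. We may thus work with $f$ itself.

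\begin{lemma}[Valley]\label{lem:valley}
There are a symmetric interval $I$ of length $O(m/\tau)$ and a smooth curve $\omega=\gamma(x)$, $x\in I$, with $\gamma(0)=0$, along which the following hold.
\begin{enumerate}
\item[(a)] $\nabla_\omega f_0=0$ and $\nabla_\omega^2f_0\succeq m^{-O(1)}$. Also $\partial_x^2f_0\ge\beta/2$.
\item[(b)] $V(x):=f_0(x,\gamma(x))$ satisfies $|V'|\le\tau$.
\item[(c)] The value $\bar P(x)$ of $P$ is even in $x$ and decreases from $1$ to $1/(4m)$ as $|x|$ grows. Also $|\bar P'|\le\tau$.
\item[(d)] The first three derivatives of $\gamma$ are bounded by $m^{O(1)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta\in(-\pi,\pi)$ range over the values with $\cos^{2m}(\vartheta/2)\ge1/(4m)$. Put $\mu(\vartheta)=\sin(\vartheta/2)\cos^{2m-1}(\vartheta/2)$. Since $t(1-t)^{m-1}\le1/m$ on $[0,1]$, we have $|\mu|\le m^{-1/2}$ and $|\mu'|\le1$. Define the curve by
\begin{equation}\label{eq:curve}
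\phi_l=\vartheta,\qquad r_k=\arcsin\big(\mu(\vartheta)\ell_k/\beta\big).
\end{equation}
Here $|\sin r_k|\le2m^{-1/4}$. By \eqref{eq:gear},
\[
\tau\,dx/d\vartheta=m+O(\|\ell\|^2/\beta)\in[m/2,2m].
\]
So the curve is a graph over $x$, and (c) follows from $dP/d\vartheta=-m\mu$.

On the curve, $\nabla_{(\phi,r)}f_0=\mu\cdot(\mathbf 1,\ell)$. By \eqref{eq:gear}, this means $df_0=\mu\tau\,dx$. We get $\nabla_\omega f_0=0$ and (b).

The Hessian of $f_0$ on the curve is the quadratic form
\[
\frac{P\|\dot\phi\|^2}{2\cos^2\frac\vartheta2}
-P\tan^2\tfrac\vartheta2\,\Big(\sum_l\dot\phi_l\Big)^2
+\beta\sum_k\dot r_k^2\cos r_k .
\]
If $\dot x=0$, then $\sum_l\dot\phi_l=-\langle\ell,\dot r\rangle$. Also $P\tan^2\frac\vartheta2\le1/m$. The form is then at least $\|\dot\phi\|^2/(8m)+(\beta/2-5m^{-2})\|\dot r\|^2$, and \eqref{eq:cond} gives the Hessian bound. The coordinate $x$ occurs in exactly one $r_k$, so $\partial_x^2f_0\ge\beta/2$. Finally, (d) follows by differentiating $\nabla_\omega f_0(x,\gamma(x))=0$ and using (a).
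\end{proof}

\section{Discussion on Ascent}\label{sec:ascent}
\subsection{Ascent of \roto{}}
We use the truncated oracle in Lemmas \ref{lem:expand}--\ref{lem:capture}. For $x\in I$, put
\[
\tw=\omega-\gamma(x),\qquad R^2=\|\tw\|^2+Z^2+U^2 .
\]
Let $K$ be a large absolute constant, fixed before $C_0$. The exponents in $\tO$ may depend on $K$, but those in $m^{\pm O(1)}$ do not. Define the \emph{tube} and its \emph{core} by
\begin{align*}
\mathcal T&=\{\bar P(x)\ge1/(3m),\;R\le\Lambda^K\rho\},\\
\mathcal C&=\{\bar P(x)\ge3/m,\;R\le\Lambda^{K/4}\rho\}.
\end{align*}
The origin lies in $\mathcal C$. For each gear coordinate $j$, put
\[
H_j(x)=(\partial_j^2f_0)(x,\gamma(x))+\delta^2\mathbf 1_{j=x}.
\]
By Lemma \ref{lem:valley}, $H_j\ge m^{-O(1)}$. We write $G_z$ for $\partial G/\partial z$, and $\Delta_j$ for the step taken if coordinate $j$ is drawn.

\begin{lemma}[Updates in the Tube]\label{lem:expand}
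In $\mathcal T$, for each gear coordinate $j$ and for $p$,
\begin{align}
H_j\Delta_j&=-\partial_jf_0+\mathbf 1_{j=x}G_z-\xi+\tO(\epsilon),\label{eq:dj}\\
\delta^2\Delta_p&=-(G_z+\xi)(1+bu)+\tO(\epsilon).\label{eq:dp}
\end{align}
An update of $p$, or of $u$, gives respectively
\begin{equation}\label{eq:ZU}
Z'=\frac U2+\tO(\delta\rho),\qquad U'=\frac Z2-\frac\xi\kappa+\tO(\delta\rho).
\end{equation}
Every update changes $(x,\omega,Z,U)$ by $\tO(\rho)$.
\end{lemma}
\begin{proof}
In the tube, $u=\tO(\rho/\kappa)=\tO(\delta)$ and $z=\tO(\rho/\delta)=\tO(\kappa)$. Differentiating \eqref{eq:G} and using \eqref{eq:scales}, we find
\begin{equation}\label{eq:Gder}
\begin{aligned}
G_z&=\delta\big(Z-U/2+\tO(\delta\rho)\big),\\
G_{zz}&=\delta^2\big(1-bu+\tO(\delta\rho/\kappa)\big),\\
G_u&=\kappa\big(U-Z/2+\tO(\delta\rho)\big),\\
G_{uu}&=\kappa^2\big(1+\tO(\delta)\big).
\end{aligned}
\end{equation}
The derivatives of $G$ in $\omega$ are $\tO(\rho^2)$. The errors $\xi$ and $\zeta$ are $\tO(\kappa\rho)$.

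For a gear coordinate, $\hat g=\partial_jf_0-\mathbf 1_{j=x}G_z+\xi+\tO(\rho^2)$. This is $\tO(\rho)$, since $\tau\le\rho$. Also $\hat h=H_j+\tO(\delta^2\rho/\kappa)$, since $\kappa\le\delta^2$. Substituting into $\Delta=-\arctan(\hat g/\hat h)$ gives \eqref{eq:dj}.

For $p$, we have $\hat g=G_z+\xi=\tO(\delta\rho)$ and $\delta^2/\hat h=1+bu+\tO(\delta\rho/\kappa)$. The cubic term of the arctangent contributes $\tO(\rho^3/\delta)$ to $\delta^2\Delta_p$. This gives \eqref{eq:dp}, and hence the formula for $Z'$.

For $u$, we have $\hat g=G_u+\xi$ and $\hat h=\kappa^2(1+\tO(\delta))$. Since $\hat g/\hat h=\tO(\delta)$, the formula for $U'$ follows.
\end{proof}

The next lemma is the heart of the argument. It gives a slightly corrected measure of position along the valley, whose drift has the sign of $b$.

\begin{lemma}[Drift]\label{lem:drift}
There are functions $\Psi(\z)$ and $\Psi_0(x)$, with $m^{-O(1)}\le\Psi_0'\le m^{O(1)}$, such that $\Psi=\Psi_0(x)+\tO(\rho)$ whenever $R=\tO(\rho)$. Put $D=\epsilon/(\delta m^3)$. In $\mathcal T$, the expected change of $\Psi$ in one iteration is at least $D$ if $b\ge1/(8m)$. It is at most $-D$ if $b\le-1/(8m)$.
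\end{lemma}
\begin{proof}
Let $\Lg$ denote $d$ times the expected change in one iteration. Let $w=(1,\gamma'(x))$, indexed by the gear coordinates, and let $N(x)=\sum_jw_j^2H_j$. Define
\begin{align*}
\Phi&=\int_0^xN(x')\,dx'+\sum_{j\ne x}w_jH_j\tw_j,\\
W&=\tfrac12ZU+\tfrac15(Z^2-U^2),\\
\Psi&=\Phi+\delta^2p-(\delta/\kappa)\,bW .
\end{align*}
The first assertion holds with $\Psi_0=\int_0^xN+\delta^2x$. We compute the drift of the three terms of $\Psi$ in turn.

\emph{The gear.} On the curve, $\partial_j\Phi=w_jH_j$ for every gear coordinate. For $j=x$ this is the identity $N-\sum_{j\neq x}w_j^2H_j=H_x$. In the tube, the second derivatives of $\Phi$ are at most $m^{O(1)}$. Since $|\E\xi|\le\sigma^2$, equation \eqref{eq:dj} gives
\[
\Lg\Phi=-\langle w,\nabla f_0\rangle+G_z+\tO(\epsilon).
\]
Expand $\langle w,\nabla f_0\rangle$ in $\tw$ at fixed $x$. The constant term is $V'(x)$. The linear term has coefficient $\frac{d}{dx}\nabla_\omega f_0(x,\gamma(x))=0$. As $|V'|\le\tau\le\epsilon$, we get $\Lg\Phi=G_z+\tO(\epsilon)$.

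\emph{The coordinate $p$.} Adding \eqref{eq:dp} cancels $G_z$ and leaves $-buG_z$. By \eqref{eq:Gder},
\begin{equation}\label{eq:partial}
\Lg(\Phi+\delta^2p)=-\frac{\delta b}\kappa\Big(ZU-\frac{U^2}2\Big)+\tO(\epsilon).
\end{equation}

\emph{The correction.} Let $\nu=\E\xi^2/\kappa^2$ for an update of $u$ at the current point. Then $\nu\ge\rho^2/400$. An update of $x$ changes $Z$ by only $\tO(\delta\rho)$. Hence, up to errors $\tO(\delta\rho^2)$, equation \eqref{eq:ZU} gives
\begin{gather*}
\Lg Z^2=\tfrac14U^2-Z^2,\qquad\Lg U^2=\tfrac14Z^2-U^2+\nu,\\
\Lg(ZU)=\tfrac12U^2+\tfrac12Z^2-2ZU .
\end{gather*}
Therefore $\Lg W=-(ZU-U^2/2)-\nu/5+\tO(\delta\rho^2)$. One update changes $b$ by $\tO(\rho)$, so $\Lg(bW)=b\Lg W+\tO(\rho^3)$. Combining this with \eqref{eq:partial},
\[
\Lg\Psi=\frac{\delta b\nu}{5\kappa}+\tO(\epsilon).
\]
Since $\delta\nu/\kappa\ge\epsilon/(400\delta)$ and $d\le6m$, the lemma follows.
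\end{proof}

\begin{lemma}[\roto{} Ascent Lemma]\label{lem:ascent}
Let $\z^{(0)}\in\mathcal C$. With probability at least $1-3e^{-2\Lambda}$, we have $f(\zt)\ge1-3/m$ for all $\tau^{-2}\le t\le e^\Lambda$.
\end{lemma}
\begin{proof}
Let $S$ be the exit time from $\mathcal T$. By Lemma \ref{lem:expand}, we have $x\in I$ and $R=\tO(\rho)$ up to and including time $S$. We apply Lemma \ref{lem:barrier} three times, with $T=e^\Lambda$. Each application fails with probability at most $e^{-2\Lambda}$.

\emph{Distance from the valley.} Let $\mathcal E=f-V(x)$. With the Hessian evaluated on the curve,
\[
\mathcal E=\tfrac12\tw^{\top}\nabla^2_\omega f_0\,\tw+\tfrac12(Z^2-ZU+U^2)+\tO(\delta\rho^2).
\]
Hence $m^{-O(1)}R^2-\rho^2\le\mathcal E\le m^{O(1)}R^2+\rho^2$. In the tube every amplitude is at least $\kappa^2/2$, and an update changes $V$ by at most $\tau\tO(\rho)\le\rho^2$. By Lemma \ref{lem:step}, an update raises $\mathcal E$ by at most $a=21\Lambda^2\rho^2$ minus its gain.

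By \eqref{eq:Gder}, the gains of $p$ and $u$ are at least $\frac14(Z-U/2)^2$ and $\frac14(U-Z/2)^2$, up to errors $\tO(\delta\rho^2)$. Together with Lemma \ref{lem:valley}(a), this shows that some coordinate has gain at least $m^{-O(1)}R^2-\rho^2$. For large $K$, this exceeds $(4d+1)a$ whenever $\mathcal E\ge\Lambda^K\rho^2$. Also $\mathcal E\le\Lambda^K\rho^2$ on $\mathcal C$. Apply Lemma \ref{lem:barrier}(i) to $\mathcal E-\Lambda^K\rho^2$ with $B=\Lambda^K\rho^2$. We obtain $\mathcal E<2\Lambda^K\rho^2$, and so $R\le\Lambda^K\rho$, through time $S\wedge T$.

\emph{Position along the valley.} Define $\chi_k>0$ by $\bar P(\chi_k)=k/m$. Since $|\bar P'|\le\tau$, a change of $O(1)$ in $\Psi_0$ changes $\bar P$ by only $\tO(\delta)$. Also $P=\bar P(x)+\tO(\rho)$. Consider
\begin{align*}
Y_t&=\min\{\Psi(\z^{(0)})+Dt/2,\;\Psi_0(\chi_2)\}-\Psi(\zt),\\
Y_t'&=\Psi(\zt)-\Psi_0(\chi_{1/2}).
\end{align*}
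Both start at or below zero and have increments $\tO(\rho)$.

If $0\le Y_t<1$, then $\Psi(\z^{(0)})-1<\Psi(\zt)\le\Psi_0(\chi_2)$, so $P\ge3/(2m)$. If $Y_t'\ge0$, then $P\le3/(4m)$. By Lemma \ref{lem:drift}, the respective mean increment is at most $-D/2$ in each case. Since $D\ge\rho^2/(\delta m^3)$, Lemma \ref{lem:barrier}(ii) applies with $\lambda=\Lambda^2$ and $B=1$. Thus $Y_t<1$ and $Y_t'<1$ through time $S\wedge T$.

These two bounds keep $\bar P(x)$ above $1/(3m)$. With the bound on $R$, they give $S>T$. The minimum in $Y_t$ equals $\Psi_0(\chi_2)$ after at most
\[
m^{O(1)}/(\tau D)=m^{O(1)}\delta/(\tau\epsilon)\le\tau^{-2}
\]
iterations. From then on, $Y_t<1$ forces $P\le3/m$, and $f\ge1-P$.
\end{proof}

For a statement about all times, we must show that the iterates cannot settle at a low value outside the tube. Call a point \emph{low} if $f\le1-5/m$.

\begin{lemma}[Recapture]\label{lem:capture}
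From any low point, the iterates reach $\mathcal C+2\pi\mathbb Z^d$ within $m^{O(1)}$ iterations with probability at least $\exp(-m^{O(1)})$.
\end{lemma}
\begin{proof}
We prescribe $m^{O(1)}$ coordinate choices adaptively, each at a cost of a factor $1/d$ in probability. We never choose $x$. By Lemma \ref{lem:step}, $f\le1-4/m$ throughout, and so $P\ge4/m$. Angles are read modulo $2\pi$.

\emph{Step 1: the motor.} Update $p$ and $u$ alternately. By \eqref{eq:best} and Lemma \ref{lem:step}, an update of $p$ gives $|Z|\le\min\{|U|,\kappa\}+15\Lambda\rho$. The following update of $u$ gives $|U|\le0.8|Z|+15\Lambda\rho$. Since $\rho\ge m^{-2m}$, after $m^2$ rounds $|Z|$ and $|U|$ are $O(\Lambda\rho)$. From now on only $\omega$ is updated, so $G$ and its derivatives in $\omega$ remain $O(\Lambda^2\rho^2)$.

\emph{Step 2: approaching the valley.} Let $\Gamma=m^{-C_1}$, with $C_1$ a large absolute constant fixed before $K$. In this step, ``small'' means at most $m^{O(1)}\Gamma$, with an exponent independent of $C_1$. Call a point \emph{flat} if $\|\nabla_\omega f_0\|_\infty<\Gamma$. At a point that is not flat, some update lowers $f$ by at least $\Gamma^2/3$.

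At a flat point, \eqref{eq:gear} and \eqref{eq:cond} show that $\nabla_{(\phi,r)}f_0$ is a multiple of $(\mathbf 1,\ell)$, up to a small error. Its $\phi_l$-entry is $P\tan(\phi_l/2)$, and $P\ge4/m$. So each $\phi_l$ is at a small distance from $\vartheta:=\phi_1$, and each $\sin r_k$ is at a small distance from $\mu(\vartheta)\ell_k/\beta$. In particular,
\begin{equation}\label{eq:flat}
|\sin r_k|\le3m^{-1/4}\quad\text{for all }k.
\end{equation}

Suppose that some pair $(s_a,L_a-s_a)$ contains an angle with negative cosine. Update $s_a$. If both cosines are negative, then $h\le-\beta$ and $f$ falls by at least $\beta$.

If just one is negative, then $L_a=\pi+O(m^{-1/4})$. As a function of $s_a$, the objective is a constant minus $J\cos(s_a-L_a/2)$, where $J=2\beta\cos(L_a/2)$. The new value of $s_a$ is the polar angle of
\[
\mathbf X=J\big(\cos\tfrac{L_a}2,\sin\tfrac{L_a}2\big)+\mathbf N,
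\]
where $\mathbf N$ is a rotation of $(\zeta,-\xi)$. The covariance of $\mathbf N$ is at least $\sigma^2/400$ in every direction, and $|\sin(L_a/2)|\ge\frac12$. By Remark \ref{rem:trunc},
\[
\E X_2^2=\Omega(J^2+\sigma^2),\qquad\E\|\mathbf X\|^4=O\big((J^2+\sigma^2)^2\big).
\]
The Paley--Zygmund and Markov inequalities give $|X_2|>c_1\|\mathbf X\|$ with probability at least $c_1$, for an absolute $c_1>0$. The new point then violates \eqref{eq:flat}, so it is not flat.

Thus, unless we are at a flat point with all $\cos r_k>0$, at most two updates lower $f$ by $\Gamma^2/4$, with probability at least $c_1/d^2$. This can happen at most $4/\Gamma^2$ times. At a flat point with all $\cos r_k>0$, the vector $(\phi,r)$ is at a small distance from the point \eqref{eq:curve}. By \eqref{eq:gear} and $\tau\,dx/d\vartheta\ge m/2$, it is also at a small distance from the point of the curve with the same $x$. By \eqref{eq:cond}, $\|\tw\|$ is small. Moreover $\bar P(x)\ge3/m$.

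\emph{Step 3: entering the core.} By Lemma \ref{lem:valley}(a), $f_0(x,\cdot)$ is $m^{-O(1)}$-strongly convex on a ball of radius $m^{-O(1)}$ around $\gamma(x)$. These exponents do not depend on $C_1$. In this ball, a step has length at most $m^{O(1)}\|\tw\|+\tO(\rho)$. Put $\mathcal E_0=f_0-V(x)$, and always update the entry of $\omega$ with the largest $|\partial_jf_0|$. By Lemma \ref{lem:step},
\[
\mathcal E_0'\le(1-m^{-O(1)})\,\mathcal E_0+O(\Lambda^2\rho^2).
\]
For large $C_1$, induction shows that the iterates stay in the ball. After $m^{O(1)}$ updates, $R\le m^{O(1)}\Lambda\rho\le\Lambda^{K/4}\rho$.
\end{proof}

\begin{lemma}[Long-run Behaviour]\label{lem:long}
With the original oracle and any initial point, the upper density of the set of times at which $\zt$ is low is almost surely at most $e^{-\Lambda/2}$.
\end{lemma}
\begin{proof}
Put $n_0=\lceil e^{\Lambda/8}\rceil$, and note that $\tau^{-2}\le m^{2m}$. Combine Lemmas \ref{lem:capture} and \ref{lem:ascent} with Remark \ref{rem:trunc}. From any low point, with probability at least $e^{-\Lambda/8}$, no iterate between times $n_0$ and $e^\Lambda$ is low.

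Let $t_1$ be the first low time, and let $t_{i+1}$ be the first low time at or after $t_i+n_0$. If some $t_i$ is infinite, the density is zero. Each interval $[t_i,t_{i+1})$ contains at most $n_0$ low times. Given the past, its length is at least $e^\Lambda$ with probability at least $e^{-\Lambda/8}$. The strong law for bounded martingale differences gives $\liminf t_i/i\ge e^{7\Lambda/8}$. The upper density is thus at most $n_0e^{-7\Lambda/8}\le e^{-\Lambda/2}$.
\end{proof}

It remains to choose the scales.

\begin{theorem}[Ascent of \roto{} to the Top of the Landscape]\label{thm:main}
For each $\eta\in(0,\frac12]$ there are $c,C>0$ with the following property. Let $m$ be a sufficiently large power of two, and let $m^{-m}\le\sigma\le m^{-C}$. There is a circuit objective with $3m\le d\le6m$ parameters and $0\le f\le1+9m^{-1/4}$, whose only local minimum modulo $2\pi$ is $f(0)=0$, such that under Assumption \ref{as:oracle}:
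\begin{enumerate}
\item[(a)] If $\z^{(0)}=0$, then with probability at least $1-\exp(-\sigma^{-c})$,
\[
f(\zt)\ge1-\tfrac3m\quad\text{for all }\sigma^{-1-\eta}\le t\le\exp(\sigma^{-c}).
\]
\item[(b)] For every $\z^{(0)}$, almost surely,
\[
\limsup_{T\to\infty}\frac{\#\{t\le T:f(\zt)\le1-\frac5m\}}T\le e^{-\sigma^{-c}/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $c=\eta/(8C_0)$, $C=C_0/c$ and $\Lambda=\sigma^{-c}$. Then $\Lambda\ge m^{C_0}$ and $\delta=\sigma^{\eta/8}$. Take $\kappa=\sqrt{\sigma/\delta}\le\delta^2$, so that $\epsilon=\delta^{7/2}\sigma^{1/2}$. Let $q$ be the least integer with $m^{-q}\le\epsilon$. Then
\begin{equation}\label{eq:tau}
\tau\ge\epsilon/m\ge\delta^4\sigma^{1/2}=\sigma^{(1+\eta)/2}\ge m^{-m}.
\end{equation}
So $1\le q\le m$, the scales are admissible, and $\tau^{-2}\le\sigma^{-1-\eta}$. Apply Lemmas \ref{lem:land}, \ref{lem:circuit}, \ref{lem:ascent} and \ref{lem:long}, together with Remark \ref{rem:trunc}.
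\end{proof}

By (b), every stationary distribution of the iterates on the torus gives mass at most $e^{-\sigma^{-c}/2}$ to $\{f\le1-5/m\}$.

\begin{remark}[Optimality of the Speed]
The proof of Lemma \ref{lem:step} bounds the expected increase in one iteration by $2\E\|\hat{\mathbf a}-\mathbf a\|\le3\sigma$. On any objective, a rise of constant expected size therefore takes $\Omega(1/\sigma)$ iterations.

The \roto{} descent lemma stated in \cite{source} would bound the expected increase by $O(\sigma^2)$. Theorem \ref{thm:main}(a) shows that it cannot hold in that form. Its proof identifies $f(\z^{(t+1)})$ with the minimum of the \emph{fitted} sinusoid, which is a biased estimate of that value \cite{bias}. We use no result of \cite{source}.
\end{remark}

The objective in Theorem \ref{thm:main} depends on $\sigma$. At the price of a slower climb, this dependence can be removed.

\begin{theorem}[One Circuit for All Noise Levels]\label{thm:all}
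There is an absolute constant $C$ with the following property. For each sufficiently large power of two $m$, one objective, with the size, range and unique local minimum stated in Theorem \ref{thm:main}, serves for all $\sigma\in[m^{-m/2},m^{-C}]$. Under Assumption \ref{as:oracle} and from any initial point, the times at which $f(\zt)\le1-5/m$ almost surely have upper density at most $e^{-m^2}$.
\end{theorem}
\begin{proof}
Take $q=m$, $\Lambda=m^{C_0}$, $\kappa=\delta^2$ and $C=5C_0^2$. These do not depend on $\sigma$. Throughout the stated range, $\sigma\le\delta\kappa^2$ and $\epsilon\ge\sigma^2\ge\tau$. Apply Lemma \ref{lem:long}.
\end{proof}

\subsection{Behaviour of RCD on the Same Objective}
The valley in Theorem \ref{thm:main} has slope close to $\sqrt\sigma$. This is too steep for RCD to climb. Let $L_{\max}=\max_j\sup|\partial_j^2f|$.

\begin{theorem}[RCD Stays Near the Minimum]\label{thm:rcd}
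In the setting of Theorem \ref{thm:main}, run RCD from $\z^{(0)}=0$ with any step-size $0<\alpha\le1/L_{\max}$. With probability at least $1-\exp(-\sigma^{-c})$, we have $f(\zt)\le m^{-5/4}$ for all $t\le\exp(\sigma^{-c})$.
\end{theorem}
\begin{proof}
Use the truncated oracle. By smoothness, an update changes $f$ by at most
\[
-\alpha g\hat g+\tfrac\alpha2\hat g^2=\tfrac\alpha2(\xi^2-g^2)\le a-\tfrac\alpha2g^2,
\]
where $a=\alpha\Lambda^2\sigma^2/2$. Also $\alpha\le2$, because $\partial_{\phi_1}^2f(0)\ge\frac12$.

Suppose that $\beta/2\le f<\beta$. Then $\beta/4\le f_0\le\beta$, so $P\ge\frac12$ and every $\cos r_k\ge0$. Moreover, either $1-P\ge\beta/8$ or $\sum_k(1-\cos r_k)\ge\frac18$. Hence some $P|\tan(\phi_l/2)|$ or some $\beta|\sin r_k|$ is at least $m^{-O(1)}$. In the coordinates $(\phi,r,z,u)$, the term $G$ changes these partial derivatives by $O(\delta^2)$.

Returning to the coordinates $\z$ gives $\|\nabla f\|_\infty\ge\tau m^{-O(1)}$. By \eqref{eq:tau}, $\tau\ge\sigma^{3/4}\ge\sigma/\delta$. So some coordinate has $g^2\ge(4d+1)\Lambda^2\sigma^2$. Apply Lemma \ref{lem:barrier}(i) to $f-\beta/2$ with $B=\beta/2$. Here $\lambda B\ge\Lambda^2$, and Remark \ref{rem:trunc} finishes the proof.
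\end{proof}

\subsection{Number of Shots Needed to Prevent Ascent}
We now consider arbitrary objectives. The next lemma is a quantitative Sard theorem of the kind introduced by Yomdin \cite{yomdin}. To track the dimension, we use two published facts about the zero set of a real polynomial of degree at most $k$ in $n$ variables, where $k,n\ge2$.
\begin{itemize}
\item It has at most $k(2k-1)^{n-1}$ connected components \cite{milnor}.
\item If a component lies in a ball of radius $R_0$, then any two of its points are joined within it by a path of length at most $R_0k^{O(n)}$ \cite{dk}.
\end{itemize}

\begin{lemma}[Near-critical Values]\label{lem:sard}
There is an integer $M=(2d)^{O(d)}$ such that, for every objective and every $0<\Gamma\le1$, the set $f(\{\|\nabla f\|\le\Gamma\})$ is covered by $M$ intervals of length at most $M\Gamma$.
\end{lemma}
\begin{proof}
Each $\partial_jf$ is a polynomial of degree at most $d$ in the variables $c_i=\cos\theta_i$ and $s_i=\sin\theta_i$. With one more variable $v$, consider
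\[
\textstyle\sum_i(c_i^2+s_i^2-1)^2+(\|\nabla f\|^2+v^2-\Gamma^2)^2 .
\]
This polynomial has degree at most $4d$ in $2d+1$ variables. Its zero set lies in a ball of radius $\sqrt{d+1}$ and projects onto $\{\|\nabla f\|\le\Gamma\}$. Along a path in the zero set, $f$ changes by at most $\Gamma$ times the length. The two facts above give the result.
\end{proof}

\begin{theorem}[No Ascent at Very Small Noise]\label{thm:converse}
There is an absolute constant $C$ with the following property. Let $f$ be any objective with $d$ parameters and $|f|\le1$. Let Assumption \ref{as:oracle}(i) hold with $\sigma\le(2d)^{-Cd}$. From any initial point, with probability at least $1-\exp(-\sigma^{-1/4})$, the iterates of \roto{} satisfy
\[
f(\zt)\le\min_{t'\le t}f(\z^{(t')})+\sigma^{1/4}\quad\text{for all }t\le\exp(\sigma^{-1/4}).
\]
\end{theorem}
\begin{proof}
Truncate with $\Lambda=\sigma^{-1/4}$. Put $a=5\sigma^{3/4}$ and $\Gamma=8d\sigma^{3/8}$. By Lemma \ref{lem:step}, an update raises $f$ by at most $a$ minus its gain. All amplitudes are at most $1$. So wherever $\|\nabla f\|>\Gamma$, some coordinate has gain at least $\Gamma^2/(2d)\ge(4d+1)a$.

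For large $C$, the intervals of Lemma \ref{lem:sard} have total length at most $\sigma^{1/4}/2$. Condition on the run up to time $t'$. Between $f(\z^{(t')})$ and $f(\z^{(t')})+\sigma^{1/4}$ there is an interval $[y,y+B]$ that misses all of them, with $B=\sigma^{1/4}/(5M)$. Apply Lemma \ref{lem:barrier}(i) to $f-y$ from time $t'$ onwards. Here
\[
\lambda B=\sigma^{-1/2}/(100dM)\ge5\Lambda .
\]
A union bound over $t'\le e^\Lambda$ and Remark \ref{rem:trunc} complete the proof.
\end{proof}

\begin{corollary}[Shot Threshold]\label{cor:threshold}
Call $n$ \emph{unsafe} for $d$ if, for some circuit with at most $d$ parameters, some observable with $\|\mathbf H\|\le1$ and some initial point, \roto{} with $n$ shots per evaluation raises the objective by at least $1$ within $n$ iterations, with probability at least $\frac12$. The largest unsafe $n$ is $d^{\Theta(d)}$.
\end{corollary}
\begin{proof}
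For the upper bound, use Theorem \ref{thm:converse} with $\sigma=n^{-1/2}$. For the lower bound, let $m$ be the largest power of two with $6m\le d$, and let $n=m^m$. Apply Theorem \ref{thm:main}(a) with $\eta=\frac12$ to the circuit of Lemma \ref{lem:circuit}. Its expectation value rises from $-0.99$ to at least $0.99-o(1)$ within $O(n^{3/4})$ iterations.
\end{proof}

\section{Conclusions}\label{sec:con}
Unbiased shot noise can make \roto{} maximize an objective with a single local minimum, while RCD holds that minimum under the same noise. In the worst case, preventing this takes $d^{\Theta(d)}$ shots per evaluation. Guarantees for the last iterate with polynomially many shots therefore need further assumptions on the landscape, an early stop, or a safeguard such as the acceptance test of \cite{cert}.

These are worst-case, asymptotic results, and the constants are large. We do not claim that typical circuits behave this way, or that RCD resists ascent on every objective. The analysis covers random coordinate selection with three fresh evaluations per update. It remains open whether cyclic sweeps, or the reuse of evaluations as in \cite{smo}, admit the same ascent. The constant in the exponent of the threshold is also unknown.

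\end{document}
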